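\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{assup}{Assumption}[subsection]
\numberwithin{equation}{subsection}

\title{Optimal Quadratic Pricing with a Misperceived Marginal Price:\\
A Short Proof for the Uniform-Quadratic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers who face a nonlinear tariff may react to a weighted average of marginal prices in place of the true marginal price. For uniform types, quadratic utility and cost, and a bias $a_1<2/3$, \citet{murillo} gave the monopolist's optimal quadratic price scheme in closed form. This note obtains that scheme from one integration by parts and the inequality $yq-\gamma q^2/2\le y_+^2/(2\gamma)$ for $q\ge0$. Existence, uniqueness and the optimal value follow together, and no system of first-order conditions is needed. The proof covers all the original parameter values for the profit expression that the original proof maximizes, which equals expected profit when the lowest type buys nothing. For expected profit itself, the same argument shows that the original statement, including its formula for the value, holds exactly when $a_1\le 1/2$ and the lowest type buys nothing under the proposed scheme. For $1/2<a_1<2/3$, expected profit is unbounded.
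\end{abstract}

\section*{Highlights}
All of the following concern quadratic schemes, uniform types, and quadratic utility and cost.
\begin{itemize}
\item Up to a term at the lowest type, profit is an integral of virtual surplus, with weight $(1-2a_1)/(1-a_1)$ on the information rent.
\item For $a_1<2/3$, a quadratic scheme maximizes the virtual surplus of every type at once.
\item The term at the lowest type changes sign at $a_1=1/2$. Beyond this level, a monopolist who serves every type can earn arbitrarily large profits.
\end{itemize}

\section{Introduction}

The theory of nonlinear pricing usually supposes that a buyer knows the price of one more unit. \citet{murillo} studies buyers who act instead on an average of the prices of the units they already consume, with weights that are summarized by a bias parameter $a_1$. The main result of that paper, its Proposition 3.2.1, gives the most profitable quadratic price scheme when types are uniform and utility and cost are quadratic. Its conclusions on quantity premia, efficiency cost and consumer surplus are computed from this formula.

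The original proof works with the two coefficients of the tariff. It differentiates an integral with a moving endpoint, obtains two coupled polynomial equations, solves them by elimination, and evaluates profit on each branch of solutions. It also examines the limits as each coefficient separately tends to infinity. We know of no other proof for general $a_1$.

The proof given here works with the quantity sold to each type. It has two ingredients:
\begin{itemize}
\item \textbf{Virtual surplus:} under a quadratic scheme, the bias changes only two constants in the classical formula for a monopolist's profit, namely the curvature of the surplus and the weight on the information rent.
\item \textbf{Pointwise maximization:} the best quantity for each type maximizes a concave parabola, and the resulting demand is induced by a quadratic scheme.
\end{itemize}

One point in the original statement needs correction. Its proof uses the formula $(\theta_1-\theta)/(\theta_1-\theta_0)$ for the share of types above $\theta$ even when $\theta<\theta_0$, where the formula exceeds one. Proposition \ref{main} proves the result for the objective so obtained, under the original hypotheses and no others. Proposition \ref{true} determines exactly when the result holds for expected profit, and shows that it is false in the remaining cases.

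\medskip
\noindent ORGANIZATION OF THIS PAPER: Section 2 describes the earlier work on which the argument draws. Subsection 3.1 recalls the model, and Subsection 3.2 states the results for the monopolist. Subsections 3.3 and 3.4 recover the welfare-maximizing scheme and the effect of the bias on profit. The proofs are collected in the appendix.

\section{Literature review}

\citet{liebman} proposed that people who face a complicated schedule may respond to its average price. \citet{ito} found such behavior in household electricity demand, and modeled the perceived price as a weighted average of marginal prices. \citet{murillo} adopts this description of perception and writes profit by means of the demand profile of \citet{wilson}. The model, the two optimal schemes and the comparative statics result below are all due to \citet{murillo}. That paper's results on efficiency cost, consumer surplus and two-tier tariffs are not revisited here.

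For rational consumers, integrating the rent by parts and then maximizing type by type is the classical method of \citet{mussa}, \citet{myerson} and \citet{maskin}. The closest work with biased consumers is \citet{martimort}, who characterize the optimal tariff when buyers respond to the average price, and show that this bias replaces information rents with what they call curvature rents. These two settings correspond to $a_1=0$ and $a_1=1/2$.

Our method is the classical one. What this note adds is identity \eqref{margin}, which makes the method available for every level of bias once the tariff is quadratic, together with the treatment of the lowest type. No result from the papers above is used in the proofs.

\section{Model}

\subsection{Model setup}

Types $\theta$ are uniform on $\Theta=[\theta_0,\theta_1]\subseteq\mathbb R_+$, with $\theta_0<\theta_1$. Type $\theta$ values a quantity $q\ge0$ at $\theta q+h(q)$, production costs $C(q)$, and the monopolist charges $P(q)$, where
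\[
h(q)=h_1q-\frac{h_2}{2}q^2,\qquad C(q)=c_1q+\frac{c_2}{2}q^2,\qquad P(q)=\frac A2q^2+Bq .
\]
A buyer of $q$ units perceives the marginal price $\widetilde{P'}(q)=\int_{[0,q]}P'(q-\epsilon)\,dF_q(\epsilon)$, where $F_q$ is a given probability distribution on $[0,q]$.

\begin{assup}\label{ass}
The data satisfy:
\begin{itemize}
\item $F_q$ has mean $a_1q$ for every $q\geq 0$, where $0\le a_1<1$;
\item $h_1,h_2,c_1,c_2\ge0$ and $c_2+h_2>0$;
\item $\theta_1+h_1-c_1>0$.
\end{itemize}
\end{assup}

We write $y_+=\max\{y,0\}$ and
\[
\Delta=\theta_1-\theta_0,\qquad v(\theta)=\theta+h_1-c_1,\qquad M=v(\theta_1),\qquad t=\frac1{1-a_1},\qquad \gamma=c_2+th_2 .
\]
The constants $\Delta$, $M$ and $\gamma$ are positive. The levels of bias $a_1=0,\frac12,\frac23$ correspond to $t=1,2,3$.

By Assumption \ref{ass}, $\widetilde{P'}(q)=(1-a_1)Aq+B$. Marginal utility therefore exceeds the perceived price by $\theta-\tau-sq$, where $(s,\tau)$ and $(A,B)$ determine each other through
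\begin{equation}\label{coef}
A=t(s-h_2),\qquad B=\tau+h_1 .
\end{equation}
A consumer buys more while this excess is positive, and less while it is negative. As in the original model, the marginal type $\tau+sq$ is required to increase with $q$, so \emph{quadratic scheme} will always mean one with $s>0$.\footnote{Nothing is lost relative to \citet{murillo}. If $s\le0$, the largest purchase as defined there, $\inf\{q\ge0:\tau+sq\ge\theta_1\}$, is either infinite, which that paper rules out, or zero, which gives zero profit and zero welfare. The optimal values below are positive.} Consumption then settles at
\begin{equation}\label{demand}
q(\theta)=\frac{(\theta-\tau)_+}{s}.
\end{equation}
We use this formula for all real $\theta$.

\subsection{The monopolist's optimal quadratic scheme}

Expected profit is
\begin{equation}\label{pi}
\pi(P)=\frac1\Delta\int_{\theta_0}^{\theta_1}\bigl[P(q(\theta))-C(q(\theta))\bigr]\,d\theta .
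\end{equation}
The expression maximized in \citet[Appendix A.3.2.1]{murillo} is
\begin{equation}\label{pihat}
\begin{split}
\widehat\pi(P)&=\frac1\Delta\int_0^{q(\theta_1)}\bigl[P'(x)-C'(x)\bigr](\theta_1-\tau-sx)\,dx\\
&=\frac1\Delta\int_{-\infty}^{\theta_1}\bigl[P(q(\theta))-C(q(\theta))\bigr]\,d\theta .
\end{split}
\end{equation}
The first line is the form used there. The second follows on integrating by parts and putting $\theta=\tau+sx$. Thus $\widehat\pi(P)=\pi(P)$ whenever $q(\theta_0)=0$.

\begin{prop}[\citealp{murillo}, Proposition 3.2.1]\label{main}
Let Assumption \ref{ass} hold, with $a_1<\frac23$. The unique maximizer of $\widehat\pi$ among quadratic schemes is
\[
P^*(q)=\frac{(1-a_1)c_2+(3a_1-1)h_2}{2(1-a_1)(2-3a_1)}\,q^2+\frac{(1-2a_1)(\theta_1+h_1)+(1-a_1)c_1}{2-3a_1}\,q .
\]
The highest type buys $(1-a_1)M/[(1-a_1)c_2+h_2]$, and the maximum is
\[
\pi^*=\frac{(1-a_1)^2(\theta_1+h_1-c_1)^3}{6(\theta_1-\theta_0)(2-3a_1)\,[(1-a_1)c_2+h_2]}>0 .
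\]
\end{prop}
\begin{proof} See Appendix \ref{pf:main}. \end{proof}

The proof explains the bound $a_1<\frac23$. The information rent carries the weight $2-t=(1-2a_1)/(1-a_1)$, so the virtual value of type $\theta$ is
\begin{equation}\label{psi}
\psi(\theta)=v(\theta)-(2-t)(\theta_1-\theta)=(3-t)(\theta-\theta^*),\qquad \theta^*=\theta_1-\frac{M}{3-t}.
\end{equation}
It is strictly increasing precisely when $t<3$. Under $P^*$ the buyers are the types above $\theta^*$. In particular, the lowest type buys nothing if and only if $\theta^*\ge\theta_0$, that is, $(1-a_1)M\le(2-3a_1)\Delta$.

The next proposition passes from $\widehat\pi$ to $\pi$.

\begin{prop}\label{true}
Let Assumption \ref{ass} hold, with $a_1<\frac23$.
\begin{enumerate}
\item If $\theta^*\ge\theta_0$, then $\pi(P^*)=\pi^*$, and $P^*$ is the unique maximizer of $\pi$ among quadratic schemes with $q(\theta_0)=0$. If also $a_1\le\frac12$, it is the unique maximizer among all quadratic schemes.
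\item If $\theta^*<\theta_0$ and $a_1\le\frac12$, every quadratic scheme has $\pi(P)<\pi^*$.
\item If $a_1>\frac12$, then $\pi$ is unbounded above on quadratic schemes.
\end{enumerate}
Hence Proposition \ref{main} holds with $\pi$ in place of $\widehat\pi$ if and only if $a_1\le\frac12$ and $\theta^*\ge\theta_0$.
\end{prop}
\begin{proof} See Appendix \ref{pf:true}. \end{proof}

For an example of the second case, take rational consumers ($a_1=0$), $\Theta=[9,10]$, $h_2=1$ and $h_1=c_1=c_2=0$. Then $\pi^*=1000/12>83$, although no type can generate a total surplus above $50$. In the third case, a buyer who faces a strictly convex tariff perceives a price below the average price paid. The monopolist can widen this gap without limit, because the model has no participation constraint.

\subsection{The scheme that maximizes welfare}

Welfare is $W(P)=\mathbb E_\theta[\theta q(\theta)+h(q(\theta))-C(q(\theta))]$. It contains no rent, so it can be maximized type by type as it stands.

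\begin{prop}[cf.\ \citealp{murillo}, Proposition 3.3.1]\label{welfare}
Under Assumption \ref{ass}, the unique quadratic scheme that maximizes $W$ is $P(q)=\frac{c_2}{2(1-a_1)}q^2+c_1q$. It gives every type its efficient quantity, and
\[
W(P)=\frac{M^3-(M-\Delta)_+^3}{6\Delta(c_2+h_2)}>0 .
\]
\end{prop}
\begin{proof} See Appendix \ref{pf:welfare}. \end{proof}

This scheme makes the perceived price equal to marginal cost, which is why the maximum does not depend on the bias. When $M\le\Delta$, the lowest type buys nothing and the value is $M^3/[6\Delta(c_2+h_2)]$. This agrees with the appendix of the original paper, whose statement omits the factor $1/\Delta$.

\subsection{When the monopolist gains from the bias}

The last result concerns the value $\pi^*$, which is the maximal expected profit in the circumstances of Proposition \ref{true}(1).

\begin{prop}[\citealp{murillo}, Proposition 3.4.1]\label{bias}
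Let Assumption \ref{ass} hold, with $a_1<\frac23$. Then $\partial\pi^*/\partial a_1$ has the same sign as the quadratic coefficient of $P^*$. In particular:
\begin{enumerate}
\item If $c_2\ge h_2$, then $\pi^*$ is strictly increasing in $a_1$.
\item If $c_2<h_2$, then $\pi^*$ is strictly decreasing up to $a_1=\frac{h_2-c_2}{3h_2-c_2}$ and strictly increasing afterwards.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{pf:bias}. \end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{main}}\label{pf:main}

Fix a quadratic scheme. Write $q=q(\theta)$ and $R(\theta)=sq^2/2$, so that $R'=q$ by \eqref{demand}. By \eqref{coef} and \eqref{demand}, we have $Bq=(\theta+h_1-sq)q$ and $A-c_2=ts-\gamma$. The profit from type $\theta$ is therefore
\begin{equation}\label{margin}
P(q)-C(q)=(v-sq)q+\frac{ts-\gamma}{2}q^2=vq-\frac\gamma2q^2-(2-t)R .
\end{equation}
For any $\ell<\theta_1$, integration by parts gives $\int_\ell^{\theta_1}R\,d\theta=(\theta_1-\ell)R(\ell)+\int_\ell^{\theta_1}(\theta_1-\theta)q\,d\theta$. With $\psi$ as in \eqref{psi}, it follows that
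\begin{equation}\label{key}
\int_\ell^{\theta_1}\bigl[P(q)-C(q)\bigr]d\theta=\int_\ell^{\theta_1}\Bigl(\psi q-\frac\gamma2q^2\Bigr)d\theta-(2-t)(\theta_1-\ell)R(\ell).
\end{equation}

Let $\ell\to-\infty$. The last term vanishes as soon as $\ell\le\tau$. Over $q\ge0$, the parabola $\psi q-\gamma q^2/2$ has maximum $\psi_+^2/(2\gamma)$, attained only at $q=\psi_+/\gamma$. Since $\psi$ has slope $3-t>0$ and $\psi(\theta_1)=M$,
\begin{equation}\label{bound}
\widehat\pi(P)\le\frac1\Delta\int_{-\infty}^{\theta_1}\frac{\psi_+^2}{2\gamma}\,d\theta=\frac{M^3}{6\Delta\gamma(3-t)} .
\end{equation}
By continuity, equality holds if and only if $q(\theta)=(3-t)(\theta-\theta^*)_+/\gamma$ for all $\theta\le\theta_1$. As $\theta^*<\theta_1$, this is the demand \eqref{demand} of exactly one scheme, the one with $s=\gamma/(3-t)>0$ and $\tau=\theta^*$. By \eqref{coef}, that scheme has
\begin{equation}\label{opt}
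A^*=t\Bigl(\frac{\gamma}{3-t}-h_2\Bigr),\qquad B^*=\theta_1+h_1-\frac M{3-t},\qquad q(\theta_1)=\frac M\gamma .
\end{equation}
Since $3-t=\frac{2-3a_1}{1-a_1}$ and $\gamma=\frac{(1-a_1)c_2+h_2}{1-a_1}$, formulas \eqref{bound} and \eqref{opt} are those of the statement. \qed

\subsection{Proof of Proposition \ref{true}}\label{pf:true}

The first assertion of part 1 follows from Proposition \ref{main}, because $\pi=\widehat\pi$ on the schemes with $q(\theta_0)=0$, and $P^*$ is one of them when $\theta^*\ge\theta_0$. For the rest, take $\ell=\theta_0$ in \eqref{key}:
\begin{equation}\label{key0}
\pi(P)=\frac1\Delta\int_{\theta_0}^{\theta_1}\Bigl(\psi q-\frac\gamma2q^2\Bigr)d\theta-(2-t)\,\frac{s\,q(\theta_0)^2}{2}.
\end{equation}

If $a_1\le\frac12$, then $t\le2$, so
\[
\pi(P)\le\frac1\Delta\int_{\theta_0}^{\theta_1}\frac{\psi_+^2}{2\gamma}\,d\theta\le\pi^* .
\]
When $\theta^*\ge\theta_0$, the equality $\pi(P)=\pi^*$ forces $q=\psi/\gamma$ on $[\theta^*,\theta_1]$, which determines $(s,\tau)$ and gives $P=P^*$. When $\theta^*<\theta_0$, the second inequality is strict. This proves parts 1 and 2.

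If $a_1>\frac12$, take $\tau=\theta_0-s$ with $s\ge1$. On $\Theta$, the demand $q(\theta)=1+(\theta-\theta_0)/s$ lies in $[1,1+\Delta]$, so the integral in \eqref{key0} is bounded uniformly in $s$. The remaining term is $(t-2)s/2$, which tends to $+\infty$ with $s$. \qed

\subsection{Proof of Proposition \ref{welfare}}\label{pf:welfare}

Type $\theta$ generates the surplus $vq-(c_2+h_2)q^2/2$. Over $q\geq0$, this is maximized only at $q=v_+/(c_2+h_2)$. Since $v(\theta_1)>0$, exactly one scheme induces this demand on $\Theta$, the one with $s=c_2+h_2$ and $\tau=c_1-h_1$. By \eqref{coef}, it has $A=tc_2$ and $B=c_1$. Its welfare is
\[
\frac1\Delta\int_{M-\Delta}^{M}\frac{v_+^2}{2(c_2+h_2)}\,dv=\frac{M^3-(M-\Delta)_+^3}{6\Delta(c_2+h_2)},
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{bias}}\label{pf:bias}

By \eqref{bound}, $\pi^*=M^3/(6\Delta g(t))$ with $g(t)=(3-t)(c_2+th_2)>0$. By \eqref{opt},
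\[
-g'(t)=c_2+(2t-3)h_2=\frac{3-t}{t}\,A^* .
\]
Since $dt/da_1>0$, the derivative $\partial\pi^*/\partial a_1$ has the sign of $A^*$. If $c_2\ge h_2$, the middle expression is positive for all $t>1$. If $c_2<h_2$, it passes from negative to positive at $t=(3h_2-c_2)/(2h_2)$, that is, at $a_1=(h_2-c_2)/(3h_2-c_2)$. \qed

\end{document}
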